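# Bosonic trade-off coding at every error level, with a universal strong converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde, Hayden, and Guha gave two rate regions for the pure-loss bosonic channel with mean photon number $N_S$. One trades off classical communication, quantum communication, and entanglement. The other trades off public communication, private communication, and secret key. For transmissivity $\eta\ge1/2$, both are now known to be optimal among codes whose error vanishes. We determine the regions at every other error level: for $0\le\varepsilon<1$, the rate triples attainable with asymptotic fidelity $1-\varepsilon$ form exactly the vanishing-error region at photon number $N_S/(1-\varepsilon)$. If the total photon number is capped instead, the fidelity at distance $\delta$ outside the region is at most $\exp(-cn\min\{\delta,\delta^2\})$ for large blocklength $n$. The constant $c>0$ depends on neither the channel nor the photon budget. Both results hold for forward protocols with finite gross rates over every lossy, thermal-noise, and amplifying channel. The regions are in closed form for pure loss with $\eta\ge1/2$ and for quantum-limited amplifiers. In general they are given by regularized formulas.

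## I. Introduction

Shannon's coding theorem identifies the highest rate at which a noisy channel can carry data with vanishing error [1]. It does not say what a sender gains by tolerating a fixed error. Wolfowitz showed that for discrete memoryless channels she gains nothing, because the success probability tends to zero at every rate above capacity [2]. Such a statement is called a strong converse.

A quantum channel can carry several resources at once, and coding for them jointly can beat time sharing [3]. Wilde and Hsieh characterized the net rates $(C,Q,E)$ of classical communication, quantum communication, and entanglement [4], and the net rates $(R,P,S)$ of public communication, private communication, and secret key [5]. Wilde, Hayden, and Guha [6] studied these two *dynamic regions* for the pure-loss channel with transmissivity $\eta$ and mean input photon number $N$. They showed that every triple satisfying

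$$
\begin{aligned}
C+2Q&\le g(\lambda N)+g(\eta N)-g((1-\eta)\lambda N),\\
Q+E&\le g(\eta\lambda N)-g((1-\eta)\lambda N),\\
C+Q+E&\le g(\eta N)-g((1-\eta)\lambda N)
\end{aligned}\tag{1}
$$

for some $\lambda\in[0,1]$ is achievable, and likewise every triple satisfying

$$
\begin{aligned}
R+P&\le g(\eta N),\\
P+S&\le g(\eta\lambda N)-g((1-\eta)\lambda N),\\
R+P+S&\le g(\eta N)-g((1-\eta)\lambda N).
\end{aligned}\tag{2}
$$

Here $g(x)=(x+1)\ln(x+1)-x\ln x$, and we measure all rates in nats. Their main theorem says that these regions are optimal at vanishing error for $\eta\ge1/2$, assuming a minimum output entropy conjecture. The conjecture was proved for one mode in Ref. [7], and it follows for any number of modes from the recent proof of the entropy photon-number inequality [8]. Qi and Wilde settled the quantum-limited amplifier [9]. All of these converses require the error to vanish.

Strong converses are known for some single resources. They hold for classical communication over bosonic channels under a photon occupation constraint [10, 11]. Without an energy constraint, they hold for quantum and private communication over the quantum-limited amplifier [12], and for quantum communication over the pure-loss channel [13]. The last result has polynomial decay and does not reach the energy-constrained capacity. In finite dimensions, exponential strong converses for the quantum and private capacities were proved in Refs. [14–17]. To our knowledge, no earlier strong converse covers the regions (1) and (2).

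We prove two results. Both apply to each dynamic region and to all the channels considered in Ref. [6].

The first is an exponential strong converse for codes with a cap on the total photon number. A code of blocklength $n$ and fidelity $F$ lies within

$$
c\sqrt{\frac{\ln(e/F)}{n}}+c\,\frac{\ln(1/F)}{n}+O\!\left(\frac{\ln n}{n}\right)
$$

of the capacity region when its gross rates are bounded. The constant $c$ is absolute. The channel and the photon budget enter only in the last term.

The second result concerns the mean photon-number constraint of Ref. [6]. The region $\mathcal C_\varepsilon(N_S)$ attainable with error $\varepsilon$ is

$$
\mathcal C_\varepsilon(N_S)=\mathcal C_0\!\left(\frac{N_S}{1-\varepsilon}\right),\qquad 0\le\varepsilon<1 .\tag{3}
$$

For pure loss with $\eta\ge1/2$, the exact regions are therefore (1) and (2) with $N=N_S/(1-\varepsilon)$. The main theorem of Ref. [6] is the case $\varepsilon=0$. The strategy attaining (3), which is to stay silent with probability $\varepsilon$, is familiar from classical communication [18, 10]. The same rescaling appears for two-way assisted capacities [19]. Our contribution is the matching converse.

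The proof extracts from any code, however unreliable, an input ensemble whose entropies nearly account for the rates of the code. It builds on several earlier ideas. Beigi and Tomamichel [16] approximated the projector onto the range of a channel isometry by an operator of small projective tensor norm, and Kondra *et al.* [14] had used polynomial approximation for strong converses. Wilde [13] used the photon number of the unused input ports to obtain estimates independent of energy. Drescher and Fawzi [20] smoothed nested or disjoint subsystems one after another.

Section II defines the codes and recalls the achievability theorems. Section III develops the entropy estimates, and Section IV proves the converses. Section V evaluates them for the lossy channel and shows that the exponent has the right order. Section VI treats thermal noise and amplification. We conclude with open questions.

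## II. Review of Trade-off Regions

Each lossy, thermal-noise, or amplifying channel equals a pure-loss channel followed by a quantum-limited amplifier of some gain $\kappa\ge1$ [21]. We call any such composition *phase-insensitive*. Its $n$-fold use is realized by a Gaussian unitary $U$ acting on the $n$ input modes $A$ and on $2n$ ancillary modes in the vacuum. We write $V:A\to BZ$ for the resulting isometry. Bob receives $B$. The environment $Z=Z_1Z_2$ consists of the lost modes $Z_1$ and the amplifier idlers $Z_2$.

In both tasks, a code generates resources in three finite registers $M,J,K$ and consumes resources of the same types in $L,W,T$. Its *rate triple* and *size* are

$$
\mathbf r=\frac1n\left(\ln\frac{|M|}{|L|},\ \ln\frac{|J|}{|W|},\ \ln\frac{|K|}{|T|}\right),\qquad b=\ln|MLJWKT| .
$$

A *code sequence* has $n\to\infty$ and $\ln(1+b)=o(n)$. This includes every protocol with finite gross rates. With the fidelity $F$ defined below, we consider two regions for each task.

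- $\mathcal C(N)$ is the set of limiting rate triples of code sequences with $F\to1$ whose inputs never contain more than $nN$ photons.
- $\mathcal C_\varepsilon(N_S)$ is the set of limiting rate triples of code sequences with $\liminf F\ge1-\varepsilon$ whose inputs contain at most $nN_S$ photons on average. The average includes the messages and all randomness of the encoder.

Both sets are closed, by a diagonal argument.

### A. Quantum Dynamic Region

The message $M$ is uniform. The reference $J$ and Bob's register $T$ are each maximally entangled with a register of Alice. She applies to her registers an instrument that depends on $M$. It outputs the channel input $A$, a register $K$ that she keeps, and a quantum register $W$ and a classical register $L$ that reach Bob noiselessly.

From $BLWT$, Bob produces $\hat M\hat J\hat K$. The fidelity $F$ is the probability that $\hat M=M$ and that both $J\hat J$ and $K\hat K$ pass the test for the maximally entangled state. The rate triple is $(C,Q,E)$.

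**Proposition 1** (Ref. [4]). *Take a finite ensemble, labeled by $X$, of pure states on $YA$. Suppose that $Y$ is finite-dimensional and that $A$ contains at most $m$ photons. Then $\mathcal C(m/n)$ contains every triple with*

$$
\begin{aligned}
n(C+2Q)&\le H(B)+H(XY)-H(XZ),\\
n(Q+E)&\le H(XB)-H(XZ),\\
n(C+Q+E)&\le H(B)+H(X)-H(XZ).
\end{aligned}\tag{4}
$$

**Proof.** Apply the coding theorem of Ref. [4] to the $n$-mode channel restricted to inputs with at most $m$ photons. Its input space is finite-dimensional. If $\kappa>1$, let Bob replace all output states above a large photon number by a flag. The right-hand sides of (4) are combinations of conditional entropies of the finite registers $X$ and $Y$. They therefore converge as Bob's cutoff grows [22]. ∎

### B. Private Dynamic Region

Now all six registers are classical. The public message $M$, the private message $J$, and the shared key $T$ are uniform and independent. Given these, Alice samples a public transmission $L$, a private transmission $W$, and a new key $K$, and she prepares a state of $A$. Bob measures $B$, depending on $LWT$, and obtains $\hat M\hat J\hat K$.

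A state of $M\hat MJ\hat JK\hat KLZ$ is *ideal* if Bob's three estimates are correct and $JK$ is uniform and independent of $MLZ$. The code has fidelity $F$ if its final state $\omega$ satisfies $\|\sqrt\omega\sqrt\sigma\|_1^2\ge F$ for some ideal state $\sigma$. The rate triple is $(R,P,S)$.

**Proposition 2** (Ref. [5]). *Take a finite ensemble, labeled by classical registers $XY$, of states of $A$ with at most $m$ photons. Then $\mathcal C(m/n)$ contains every triple with*

$$
\begin{aligned}
n(R+P)&\le H(XY)-H(XY|B),\\
n(P+S)&\le H(Y|XZ)-H(Y|XB),\\
n(R+P+S)&\le H(X)+H(Y|XZ)-H(XY|B).
\end{aligned}\tag{5}
$$

**Proof.** The right-hand sides equal $I(XY;B)$, $I(Y;B|X)-I(Y;Z|X)$, and $I(XY;B)-I(Y;Z|X)$. These are the bounds of Ref. [5]. The output is truncated as in Proposition 1. ∎

## III. Entropy Estimates at the Channel Output

Fix integers $n\ge1$ and $m\ge0$. Let $\Pi$ be the projector on $BZ$ onto the image under $V$ of the inputs with at most $m$ photons. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

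We consider vectors on $BZ$ together with auxiliary registers. A *cut* $\mathsf S$ is a subset of these systems, with $B$ and $Z$ each counted as a single system. We write $\phi_{\mathsf S}$ for the marginal of a vector $\phi$. The sum of its Schmidt coefficients across the cut is $\|\phi\|_{\mathsf S,1}$, and the largest of them is $\|\phi\|_{\mathsf S,\infty}$.

### A. Matrix Elements of the Output Projector

The first lemma says that $\Pi$ barely couples vectors with very different Schmidt spectra.

**Lemma 3.** *For every cut, all vectors $\chi,\phi$ of norm at most one, and every integer $k\ge1$,*

$$
|\langle\chi|\Pi|\phi\rangle|\le e^{-k}+\Gamma_k\,\|\chi\|_{\mathsf S,1}\|\phi\|_{\mathsf S,\infty},\qquad \Gamma_k=(m+1)e^{18\sqrt{nk}} .
$$

**Proof.** Consider operators $O=\int U_B\otimes U_Z\,d\mu$, where $\mu$ is a finite complex measure on pairs of unitaries. Let $\|O\|_*$ be the infimum of the total variation of $\mu$ over such representations. This quantity is subadditive and submultiplicative. Product unitaries preserve Schmidt coefficients across every cut, so Hölder's inequality gives

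$$
|\langle\chi|O|\phi\rangle|\le\|O\|_*\,\|\chi\|_{\mathsf S,1}\|\phi\|_{\mathsf S,\infty}.
$$

It suffices to find $O$ with $\|\Pi-O\|\le e^{-k}$ and $\|O\|_*\le\Gamma_k$.

*Removing the photon cap.* Let $\hat D$ be the total photon number of the $2n$ ancillas, conjugated by $U$ so that it acts on $BZ$. Put $\hat\Theta=\hat n_B+\hat n_{Z_1}-\hat n_{Z_2}$. A beam splitter conserves the sum of photon numbers, and an amplifier conserves their difference. Hence $\hat\Theta$ commutes with $\hat D$ and satisfies $\hat\Theta V=V\hat n_A$. Therefore

$$
\Pi=\mathbf 1[\hat D=0]\ \sum_{j=0}^m\int_0^{2\pi}e^{i\theta(\hat\Theta-j)}\frac{d\theta}{2\pi}.
$$

The second factor is a projector with $\|\cdot\|_*\le m+1$. It remains to approximate $\mathbf 1[\hat D=0]$ within $e^{-k}$ by an operator with $\|\cdot\|_*\le e^{18\sqrt{nk}}$.

*Expanding in displacements.* For one mode and $0\le v<1$, the characteristic function of a thermal state gives

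$$
v^{\hat n}=\frac1{1-v}\int\frac{d^2\alpha}{\pi}\exp\!\left(-\frac{1+v}{2(1-v)}|\alpha|^2\right)D(\alpha),
$$

where $D(\alpha)$ is the displacement operator. The total weight is $2/(1+v)$. Since $U$ is Gaussian, it turns a displacement of the ancillas into a product of displacements of $B$ and $Z$. Thus

$$
\|v^{\hat D}\|_*\le\left(\frac2{1+v}\right)^{2n}.\tag{6}
$$

If $k\ge n$, the choice $v=0$ gives the exact projector at cost $4^n$, and we are done. So assume $k<n$. Because $2/(1+v)\le v^{-1/2}$, Eq. (6) gives $\|e^{-\hat D/n}\|_*\le e$.

*Constructing the approximation.* We use a product of polynomials of the kind known from small-error approximation of the OR function [23]. Put $z(d)=1-e^{-d/n}$. For $1\le j\le k$, set

$$
r_j=\left\lceil\frac{\pi}{2\sqrt{z(j)}}\right\rceil\ge2,\qquad a_j=\frac{\sin^2\!\big(\pi/(2r_j+1)\big)}{z(j)}\le1 .
$$

With $\mathcal T_i$ denoting the Chebyshev polynomials, define

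$$
q_j(d)=\frac{1+2\sum_{i=1}^{r_j}\mathcal T_i\big(1-2a_jz(d)\big)}{2r_j+1}=\frac{\sin\big((2r_j+1)\theta\big)}{(2r_j+1)\sin\theta},
$$

where $\theta\in[0,\pi/2]$ solves $\sin^2\theta=a_jz(d)$. Then $q_j(0)=1$ and $q_j(j)=0$. For $d>j$ we have $\theta\ge\pi/(2r_j+1)$, so

$$
|q_j(d)|\le\frac1{5\sin(\pi/5)}<\frac1e .
$$

Consequently $\prod_{j\le k}q_j(\hat D)$ is within $e^{-k}$ of $\mathbf 1[\hat D=0]$ in operator norm.

Next, $\|1-2a_jz(\hat D)\|_*\le1+2e<7$. The recurrence $\mathcal T_{i+1}(y)=2y\mathcal T_i(y)-\mathcal T_{i-1}(y)$ then gives $\|q_j(\hat D)\|_*\le15^{r_j}$. Since $z(j)\ge j/(2n)$, we have $r_j\le3.25\sqrt{n/j}$, and so $\sum_jr_j\le6.5\sqrt{nk}$. The bound follows from $6.5\ln15<18$. ∎

### B. Projecting a Flat Vector

Call a unit vector $\phi$ *$u$-flat at level $s$* on a cut $\mathsf S$ if

$$
\|\phi\|_{\mathsf S,1}\le e^{(u+s)/2}\quad\text{and}\quad\|\phi\|_{\mathsf S,\infty}\le e^{(u-s)/2}.
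$$

Projecting such a vector onto the possible channel outputs gives a state with entropy close to $s$.

**Lemma 4.** *Let $\phi$ be $u$-flat at level $s$ on $\mathsf S$, and suppose that $p=\|\Pi\phi\|^2>0$. Put $\psi'=\Pi\phi/\sqrt p$ and $\bar k=4+\frac12\ln(1/p)$. Then*

$$
|H(\mathsf S)_{\psi'}-s|\le u+2\ln(m+1)+36\sqrt{n\bar k}+2\bar k .
$$

**Proof.** Draw an eigenvector of $\psi'_{\mathsf S}$ with probability equal to its eigenvalue, and let $I$ be minus the logarithm of that eigenvalue. Then $\mathbb E I=H(\mathsf S)_{\psi'}$.

Put $y_k=u+2\ln\Gamma_k+2k$. Let $\chi_+$ and $\chi_-$ be the parts of the Schmidt decomposition of $\psi'$ with $I\ge s+y_k$ and $I\le s-y_k$, respectively. They satisfy

$$
\|\chi_+\|_{\mathsf S,\infty}\le e^{-(s+y_k)/2},\qquad\|\chi_-\|_{\mathsf S,1}\le e^{(s-y_k)/2}.
$$

For either sign, Lemma 3 gives

$$
\sqrt p\,\|\chi_\pm\|^2=|\langle\chi_\pm|\Pi|\phi\rangle|\le e^{-k}+\Gamma_ke^{(u-y_k)/2}=2e^{-k}.
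$$

Hence $\Pr\{|I-s|\ge y_k\}\le4e^{-k}/\sqrt p$. Let $k^*$ be the least $k\ge1$ with $|I-s|<y_k$. Then

$$
\mathbb Ek^*\le\sum_{k\ge0}\min\{1,4e^{-k}/\sqrt p\}\le\bar k .
$$

The function $k\mapsto y_k$ is increasing and concave, so $\mathbb E|I-s|\le\mathbb Ey_{k^*}\le y_{\bar k}$. ∎

### C. Selecting a Successful Component

We now find a component of a channel output that passes a given test and to which Lemma 4 applies on several cuts at once.

**Proposition 5.** *Let $\mathsf S_1,\dots,\mathsf S_r$, with $r\le7$, be cuts such that for $i<j$ the cut $\mathsf S_i$ is either contained in $\mathsf S_j$ or disjoint from it. Suppose that the auxiliary registers occurring in these cuts have total dimension at most $e^{b'}$. Let $\psi=\Pi\psi$ have norm at most one, and let $0\le\Lambda\le1$ satisfy $\langle\psi|\Lambda|\psi\rangle\ge f>0$. Put*

$$
w=\sqrt{n\ln(e/f)}+\ln\frac{2+b'+\kappa(n+m)}{f}.
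$$

*Then there are a vector $\xi$, numbers $s_i$, and projectors $P_i$ on $\mathsf S_i$ with the following properties.*

- *(a) $\langle\xi|\Lambda|\xi\rangle\ge e^{-cw}$.*
- *(b) $\xi_{\mathsf S_i}\le e^{-s_i}P_i$ and $\operatorname{Tr}P_i\le e^{s_i+w}$.*
- *(c) $P_i\le e^{s_i+w}\psi_{\mathsf S_i}$ whenever $\mathsf S_i$ contains neither $B$, nor $Z$, nor an earlier cut.*
- *(d) $\Pi\xi\ne0$, and its normalization $\psi'$ satisfies $|H(\mathsf S_i)_{\psi'}-s_i|\le cw$ for all $i$.*
- *(e) Suppose that some auxiliary registers hold identical copies of a classical variable in $\psi$, and that one copy lies in no cut. Then they also hold identical copies in $\xi$ and in $\psi'$.*

**Proof.** *Truncation.* The mean photon number of $\psi$ in $BZ$ is at most $2\kappa(n+m)$. Project each of $B$ and $Z$ onto at most $m_1=\lceil128\kappa(n+m)/f\rceil$ photons, and call the result $\psi^0$. Markov's inequality gives $\|\psi-\psi^0\|\le\sqrt f/8$. Every cut now has dimension at most $e^d$, where $d=b'+3n\ln(m_1+1)$.

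Choose $t=\lceil c_1(d+\ln(1/f))\rceil$, with the absolute constant $c_1$ so large that $7t^7e^{d-t}\le f/64$. Note that $w\ge1$ and $\ln t\le cw$.

*Splitting.* We split $\psi^0$ in $r$ stages. At stage $i$, take each current vector $\chi$ and apply to it the spectral projectors of its own marginal $\chi_{\mathsf S_i}$ for the intervals

$$
(e^{-s_i-w},e^{-s_i}],\qquad s_i\in\{0,w,\dots,(t-1)w\}.
$$

Set aside the remainder, whose squared norm is at most $e^{d-t}$. After the last stage there are at most $t^7$ pieces $\psi_s$, indexed by $s=(s_1,\dots,s_r)$.

By the Schmidt decomposition, each of these projections can equally be performed on the complement of its cut. For $j>i$, either $\mathsf S_j$ or its complement is disjoint from $\mathsf S_i$. All stages after the $i$th therefore act by projectors outside $\mathsf S_i$, and they can only decrease the marginal on $\mathsf S_i$. This proves (b) for every piece, with $P_i$ the projector used at stage $i$.

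The same observation shows that all pieces and remainders are mutually orthogonal: two of them that separate at stage $i$ stay in orthogonal subspaces of $\mathsf S_i$. In particular, the sum of the remainders has norm at most $\sqrt f/8$.

Under the hypothesis of (c), all operations before stage $i$ also act outside $\mathsf S_i$. Thus $e^{-s_i-w}P_i\le\chi_{\mathsf S_i}\le\psi_{\mathsf S_i}$, which proves (c). Under the hypothesis of (e), each marginal is block diagonal in the copies it contains. Its spectral projectors then preserve the agreement of the copies, as do the truncation and $\Pi$. This proves (e).

*Selection.* Call $s$ *successful* if $\|\Lambda^{1/2}\psi_s\|\ge\sqrt f/(4t^7)$. Every successful piece satisfies (a). By (b), its normalization $\phi_s$ is $cw$-flat at level $s_i$ on each cut $\mathsf S_i$.

Let $\zeta$ be the sum of the successful pieces. The triangle inequality gives

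$$
\|\zeta\|\ge\|\Lambda^{1/2}\zeta\|\ge\sqrt f\left(1-\tfrac18-\tfrac18-\tfrac14\right)=\tfrac12\sqrt f .
$$

By orthogonality, $\|\Pi\zeta\|\ge|\langle\psi|\zeta\rangle|=\|\zeta\|^2$. The positive matrix $\mathsf G_{ss'}=\langle\phi_s|\Pi|\phi_{s'}\rangle$, indexed by the successful pieces, therefore has norm at least $f/4$.

This matrix decays away from its diagonal. For $s\ne s'$, put $j=\max_i|s_i-s_i'|/w$. Apply Lemma 3 with $k=j$ on a cut attaining the maximum. Since $\sqrt n\le w$ and $\ln(m+1)\le w$, we get

$$
|\mathsf G_{ss'}|\le e^{-j}+\exp\!\big[w(c+18\sqrt j-j/2)\big].
$$

Together with $|\mathsf G_{ss'}|\le1$ and $w\ge1$, this gives $|\mathsf G_{ss'}|\le ce^{-j/4}$ for every $j\ge0$.

Let $p$ be the largest diagonal entry of $\mathsf G$. Positivity gives $|\mathsf G_{ss'}|\le p$, and so $|\mathsf G_{ss'}|\le c\sqrt p\,e^{-j/8}$. Bounding the norm by the largest row sum yields

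$$
\frac f4\le c\sqrt p\sum_{j\ge0}(2j+1)^7e^{-j/8}.
$$

Hence $p\ge f^2/c$. Take for $\xi$ a successful piece attaining $p$. Lemma 4 applies with $\bar k\le c\ln(e/f)$ and proves (d). ∎

## IV. Converse Theorems

The following bound holds at every blocklength. It also allows the input to exceed the photon cap with some probability.

**Theorem 6.** *There is an absolute constant $c$ with the following property. Take a code for either task, with size $b$ and fidelity $F$, for $n$ uses of a phase-insensitive channel. Suppose that its input contains more than $m$ photons with probability at most $\gamma<F$. Put*

$$
f=\big(\sqrt F-\sqrt\gamma\big)^2,\qquad\Delta=\sqrt{n\ln(e/f)}+\ln\frac{2+b+\kappa(n+m)}f .
$$

*Then $\mathbf r-(0,c\Delta/n,0)$ satisfies (4), or (5) for the private task, for some ensemble with at most $m$ photons. In particular, this triple belongs to $\mathcal C(m/n)$.*

We prove the two cases separately. We write $x\lesssim y$ for $x\le y+c\Delta$, and we label the levels and projectors of Proposition 5 by the contents of their cuts. In both cases $Y=JWKT$.

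### A. Converse for the Quantum Dynamic Region

**Proof.** Let $\omega^0$ be the state of $MLYBZ$ just before decoding. Decoding and then testing for success defines an effect $\Lambda$. It is block diagonal in the values $(\mu,l)$ of $ML$, and its blocks satisfy

$$
\operatorname{Tr}_{JK}\Lambda_{\mu l}=\frac{\Omega_{\mu|l}}{|JK|},\tag{7}
$$

where $\{\Omega_{\mu|l}\}_\mu$ is Bob's measurement of the message on $BWT$.

Put $\omega=\Pi\omega^0\Pi$. Applying $\Pi$ moves a purification of $\omega^0$ by at most $\sqrt\gamma$, so $\operatorname{Tr}\Lambda\omega\ge f$. Also $\omega_{MLY}\le\omega^0_{MLY}$.

For each $(\mu,l)$, decompose the corresponding block of $\omega$ into eigenvectors, labeled by a variable $G$. We may take $\ln|G|\le b+n\ln(m+1)$. Set $X=MLG$, and purify with five copies $X_0,\dots,X_4$ of $X$. Apply Proposition 5 to this vector with the cuts

$$
X_1,\qquad X_2Y,\qquad B,\qquad X_3Z,\qquad X_4B .
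$$

Here $w\le c\Delta$. Let $\rho$ be the marginal of $\xi$ on $YBZ$ and one copy of $X$.

By (e), $\rho$ is classical on $X$ and pure on $YBZ$ for each value of $X$. Thus $\rho_{XYB}$ and $\rho_{XZ}$ have the same nonzero eigenvalues, and by (b) these are at most $e^{-s_{XZ}}$. The support of $\rho_{XYB}$ lies in the range of each of the projectors

$$
\Xi_1=P_{XY}\otimes P_B,\qquad\Xi_2=P_{XB}\otimes1_Y,\qquad\Xi_3=P_X\otimes1_Y\otimes P_B .
$$

Property (a) therefore gives

$$
e^{-c\Delta}\le e^{-s_{XZ}}\operatorname{Tr}\Lambda\Xi_i,\qquad i=1,2,3.\tag{8}
$$

We bound the three traces in turn.

For $\Xi_1$, property (c) gives $P_{XY}\le e^{s_{XY}+w}\omega_{XY}$. Omitting the test on $K\hat K$ enlarges $\Lambda_{\mu l}$ to an effect $\Lambda'_{\mu l}\otimes1_K$ with $\operatorname{Tr}_J\Lambda'_{\mu l}=\Omega_{\mu|l}/|J|$. For each message, Alice's instrument leaves $JT$ maximally mixed after summing over $l$. The block of $\omega$ with label $(\mu,l)$, summed over $G$, therefore obeys

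$$
\omega^{\mu l}_{JWT}\le|W|\,\omega^{\mu l}_{JT}\otimes1_W\le\frac{|W|}{|MJT|}\,1_{JWT}.
$$

Summing over $\mu$ and $l$ gives

$$
\operatorname{Tr}\Lambda\Xi_1\le e^{s_{XY}+w}\,\frac{|L||W|^2}{|M||J|^2}\operatorname{Tr}P_B .
$$

For $\Xi_2$, Eq. (7) and $\Omega_{\mu|l}\le1$ give

$$
\operatorname{Tr}\Lambda\Xi_2\le\frac{|WT|}{|JK|}\operatorname{Tr}P_{XB}.
$$

For $\Xi_3$, property (c) gives $P_X\le e^{s_X+w}\omega_X$. Each pair $(\mu,l)$ has weight at most $1/|M|$ in $\omega$. Summing (7) over $\mu$ and $l$ gives

$$
\operatorname{Tr}\Lambda\Xi_3\le e^{s_X+w}\,\frac{|LWT|}{|MJK|}\operatorname{Tr}P_B .
$$

Insert these estimates and the rank bounds of (b) into (8). The result is

$$
\begin{aligned}
n(C+2Q)&\lesssim s_B+s_{XY}-s_{XZ},\\
n(Q+E)&\lesssim s_{XB}-s_{XZ},\\
n(C+Q+E)&\lesssim s_B+s_X-s_{XZ}.
\end{aligned}
$$

By (d), we may replace each level by the corresponding entropy of $\psi'$. This vector lies in the range of $\Pi$. By (e), it is the channel output of an ensemble of pure states with at most $m$ photons. Lowering $Q$ by $c\Delta/n$ now gives all three inequalities of (4). ∎

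### B. Converse for the Private Dynamic Region

**Proof.** Set $X=ML$. Purify the state before decoding to a vector $\Psi$, using five copies of $X$, four copies of $Y$, and an infinite-dimensional register that purifies the input states. Let $\mathcal U$ be an isometric realization of Bob's measurement.

By Uhlmann's theorem, there is a purification $\iota$ of an ideal state with $|\langle\iota|\mathcal U|\Psi\rangle|^2\ge F$. Put $\Lambda=\mathcal U^\dagger|\iota\rangle\langle\iota|\mathcal U$ and $\psi=\Pi\Psi$. Then $\langle\psi|\Lambda|\psi\rangle\ge f$. Apply Proposition 5 with the seven cuts

$$
X_1,\quad X_2Y_1,\quad B,\quad X_3B,\quad X_3Y_2B,\quad X_4Z,\quad X_4Y_3Z .
$$

The copies $X_0,Y_0$ and the purifying register lie in no cut. Again $w\le c\Delta$. Let $\rho_{XYBZ}$ be the resulting marginal of $\xi$, which is classical on $XY$. We use three properties of the code.

*The messages and the consumed key are uniform.* This gives $\psi_X\le1/|M|$ and $\psi_{XY}\le1/|MJT|$. The projectors $P_X$ and $P_{XY}$ are nonzero, so (c) implies

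$$
\ln|M|\lesssim s_X,\qquad\ln|MJT|\lesssim s_{XY}.\tag{9}
$$

*Bob decodes.* Let $\Lambda^{\rm d}$ be the effect on $XYB$ for the event that all three estimates are correct. They are always correct in $\iota$, so (a) gives $\operatorname{Tr}\Lambda^{\rm d}\rho\ge e^{-c\Delta}$. Bob has one measurement for each value of $LWT$, and hence

$$
\operatorname{Tr}_{XY}\Lambda^{\rm d}=|LWT|\,1_B,\qquad\operatorname{Tr}_Y\Lambda^{\rm d}\le|WT|\,1_{XB}.
$$

By (b), $\rho_{XYB}$ is bounded above both by $e^{-s_{XYB}}1_{XY}\otimes P_B$ and by $e^{-s_{XYB}}1_Y\otimes P_{XB}$. Therefore

$$
s_{XYB}-s_B\lesssim\ln|LWT|,\qquad s_{XYB}-s_{XB}\lesssim\ln|WT|.\tag{10}
$$

*The private message and the new key are secret.* The marginal of $\iota$ on $JKXZ$ has the form $|JK|^{-1}1_{JK}\otimes\sigma_{XZ}$. Write $\rho_{JKXZ}=\sum_a|a\rangle\langle a|_{JK}\otimes\rho^a$. Since $WT$ is classical,

$$
\sum_a\operatorname{rank}\rho^a\le\operatorname{rank}\rho_{XYZ}\le e^{s_{XYZ}+w}.
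$$

Property (a), monotonicity of fidelity, and the Cauchy–Schwarz inequality give

$$
e^{-c\Delta}\le\frac1{|JK|}\Big(\sum_a\big\|\sqrt{\rho^a}\sqrt\sigma\big\|_1\Big)^2\le\frac1{|JK|}\Big(\sum_a\operatorname{rank}\rho^a\Big)\operatorname{Tr}[\rho_{XZ}\,\sigma].
$$

The last trace is at most $e^{-s_{XZ}}$, so

$$
\ln|JK|\lesssim s_{XYZ}-s_{XZ}.\tag{11}
$$

Combining (9)–(11), we obtain

$$
\begin{aligned}
n(R+P)&\lesssim s_{XY}-(s_{XYB}-s_B),\\
n(P+S)&\lesssim(s_{XYZ}-s_{XZ})-(s_{XYB}-s_{XB}),\\
n(R+P+S)&\lesssim s_X+(s_{XYZ}-s_{XZ})-(s_{XYB}-s_B).
\end{aligned}
$$

By (d) and (e), the levels may be replaced by the entropies of $\psi'$, which is the output of an ensemble with at most $m$ photons. Lowering $P$ by $c\Delta/n$ gives (5). This completes the proof of Theorem 6. ∎

Taking $F\to1$ and $\gamma=0$ shows that $\mathcal C(N)$ is the closure of the union of the polyhedra (4), or (5), over all $n$ and all ensembles with at most $nN$ photons.

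### C. Exponential Decay under a Photon Cap

**Corollary 7.** *There is an absolute constant $c_0>0$ with the following property. Take a code sequence for either task over a fixed phase-insensitive channel. Suppose that its rate triples stay at Euclidean distance at least $\delta>0$ from $\mathcal C(N)$. Let $\gamma_n$ be the probability that the input contains more than $nN$ photons. Then, for all sufficiently large $n$,*

$$
\sqrt{F_n}\le\sqrt{\gamma_n}+\exp\!\big(-c_0\,n\min\{\delta,\delta^2\}\big).
$$

**Proof.** We may assume $F_n>\gamma_n$. Theorem 6 with $m=\lfloor nN\rfloor$ gives

$$
n\delta\le c\sqrt{n\ln(1/f)}+c\ln(1/f)+o(n).
$$

For large $n$, one of the first two terms is at least $n\delta/3$. Hence $\ln(1/f)\ge n\min\{\delta,\delta^2\}/c$. ∎

With a strict cap, $\gamma_n=0$ and the fidelity decays exponentially. Under an occupation constraint as in Refs. [10, 11], where $\gamma_n\to0$, the fidelity still tends to zero.

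### D. The Regions at Fixed Error

**Theorem 8.** *For either task, every phase-insensitive channel, every $N_S>0$, and every $0\le\varepsilon<1$,*

$$
\mathcal C_\varepsilon(N_S)=\mathcal C\!\left(\frac{N_S}{1-\varepsilon}\right).
$$

*In particular $\mathcal C_0=\mathcal C$, and (3) holds.*

**Proof.** Put $N=N_S/(1-\varepsilon)$. For achievability, take codes with at most $nN$ photons and fidelity tending to one. Let Alice replace the channel input by the vacuum with probability $\varepsilon$. The mean photon number is then at most $nN_S$. The new final state dominates $1-\varepsilon$ times the old one, so the fidelity is at least $1-\varepsilon$ times its old value.

For the converse, let $\mathbf r\in\mathcal C_\varepsilon(N_S)$ and fix $N'>N$. By Markov's inequality, the input contains more than $\lfloor nN'\rfloor$ photons with probability at most $\gamma=N_S/N'<1-\varepsilon$. The quantity $f$ in Theorem 6 therefore stays bounded away from zero, and $\Delta=o(n)$. It follows that $\mathbf r\in\mathcal C(N')$.

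Appending channel uses with vacuum input shows that $(N/N')\,\mathbf r\in\mathcal C(N)$. Let $N'$ decrease to $N$, and use that $\mathcal C(N)$ is closed. ∎

## V. Lossy Bosonic Channel

### A. Quantum and Private Dynamic Regions

So far we have not used any minimum output entropy theorem. To evaluate the regions we need the vacuum case of the entropy photon-number inequality [8]. It states that every $n$-mode state $\rho$ of finite mean energy satisfies

$$
H\big(\mathcal L_\tau^{\otimes n}(\rho)\big)\ge n\,g\!\big(\tau\,g^{-1}(H(\rho)/n)\big),\tag{12}
$$

where $\mathcal L_\tau$ is the pure-loss channel of transmissivity $\tau\in[0,1]$.

**Theorem 9.** *Consider the pure-loss channel of transmissivity $\eta$. Let $N_S>0$ and $0\le\varepsilon<1$, and put $N=N_S/(1-\varepsilon)$.*

*If $\eta\ge1/2$, the quantum dynamic region $\mathcal C_\varepsilon(N_S)$ is the union of (1) over $\lambda\in[0,1]$, and the private dynamic region is the union of (2). If $\eta<1/2$, the private dynamic region is (2) with $\lambda=0$.*

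**Proof.** By Theorem 8 it suffices to identify $\mathcal C(N)=\mathcal C_0(N)$. Achievability is proved in Ref. [6].

For $\eta\ge1/2$, Ref. [6] derives the following from (12). For every $n$-mode ensemble with mean photon number at most $nN$, there is a $\lambda\in[0,1]$ such that

$$
\begin{aligned}
H(B)&\le ng(\eta N), & H(A|X)&\le ng(\lambda N),\\
H(B|X)&\le ng(\eta\lambda N), & H(Z|X)&\ge ng((1-\eta)\lambda N).
\end{aligned}
$$

In Proposition 1 we have $H(Y|X)=H(A|X)$, so these bounds place (4) inside (1). In Proposition 2, degradability gives $H(B|XY)\ge H(Z|XY)\ge0$, so they place (5) inside (2). Both unions are closed because $\lambda$ ranges over a compact interval.

For $\eta<1/2$, Bob's output is a degraded version of the environment's. The second bound in (5) is then at most zero. The other two are at most $I(XY;B)\le ng(\eta N)$. ∎

### B. Special Case: Classical and Quantum Communication

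Theorem 9 determines the best asymptotic fidelity at each rate triple. For example, let $1/2<\eta<1$ and $E=0$. Take $C\ge0$ and $0\le Q<\ln[\eta/(1-\eta)]$, not both zero, and let $x$ solve

$$
g(\eta x)-g((1-\eta)x)=Q .
$$

The left-hand side increases with $x$, so the second inequality of (1) requires $\lambda N\ge x$. The third then requires $g(\eta N)\ge C+g(\eta x)$. When this holds, the choice $\lambda N=x$ satisfies all three inequalities. The best asymptotic fidelity with mean photon number $N_S$ is therefore

$$
F^*(C,Q)=\min\left\{1,\ \frac{\eta N_S}{g^{-1}\big(C+g(\eta x)\big)}\right\}.
$$

Outside the vanishing-error region, this is the number of photons available divided by the number needed for reliable transmission. If $Q\ge\ln[\eta/(1-\eta)]$, no finite $N$ suffices and the fidelity tends to zero.

### C. The Order of the Exponent

The quadratic dependence on $\delta$ in Corollary 7 cannot be improved in general.

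**Proposition 10.** *Let $0<\eta<\eta'<1$, and let $\mathbf r$ belong to the quantum dynamic region $\mathcal C(N)$ for transmissivity $\eta'$. Then the channel of transmissivity $\eta$ admits a code sequence with at most $nN$ photons, rates tending to $\mathbf r$, and*

$$
F_n\ge\exp\!\big(-nN\,d(\eta'\|\eta)-o(n)\big),
$$

*where $d(\cdot\|\cdot)$ is the binary relative entropy.*

**Proof.** Take capped codes for $\eta'$ with rates tending to $\mathbf r$ and fidelity tending to one, and let $\Lambda$ be the success effect. Let $\Psi'$ and $\Psi$ be the purified outputs of the same encoder at transmissivities $\eta'$ and $\eta$. Decompose both according to the total photon number $t\le nN$ and the number $l$ of lost photons. The action of a beam splitter on number states gives

$$
\Psi_{t,l}=\left(\frac\eta{\eta'}\right)^{(t-l)/2}\left(\frac{1-\eta}{1-\eta'}\right)^{l/2}\Psi'_{t,l}.\tag{13}
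$$

Given $t$, the number $l$ is binomial. The pairs with $|l-(1-\eta')t|>n^{2/3}$ therefore have vanishing total weight in $\Psi'$. For large $n$, some remaining pair satisfies $\|\Lambda^{1/2}\Psi'_{t,l}\|\ge\frac12(nN+1)^{-2}$.

Now let Alice measure $t$ before transmission. Since $\Lambda$ does not act on the environment, the fidelity at transmissivity $\eta$ becomes $\sum_{t,l}\|\Lambda^{1/2}\Psi_{t,l}\|^2$. Keep only the selected pair. For this pair, the square of the factor in (13) is $\exp(-t\,d(\eta'\|\eta)+O(n^{2/3}))$, which proves the claim. ∎

For fixed $N>0$, take $\mathbf r=(g(\eta'N),0,0)$. At transmissivity $\eta$, every point of $\mathcal C(N)$ satisfies $C+Q+E\le g(\eta N)$. The distance $\delta$ from $\mathbf r$ to the region is thus of order $\eta'-\eta$, while $d(\eta'\|\eta)=O(\delta^2)$.

## VI. The Thermal Noise and Amplifying Channels

A thermal-noise channel with transmissivity $\eta$ and environment photon number $N_B$ has $\kappa=1+(1-\eta)N_B$. An amplifier with gain $\kappa_0$ has $\kappa=1+(\kappa_0-1)(N_B+1)$. Theorems 6 and 8 and Corollary 7 apply to all of them with the same constants. On the coordinate axes they give exponential strong converses for quantum and for private communication under a photon cap, at every noise level.

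For the quantum-limited amplifier, Qi and Wilde proved that the achievable regions of Ref. [6] with $N_B=0$ are the vanishing-error regions [9]. By Theorem 8, the same formulas with $N_S$ replaced by $N_S/(1-\varepsilon)$ are the exact regions at error $\varepsilon$.

When $N_B>0$, we do not evaluate $\mathcal C(N)$, and our theorems refer to its regularized form. The Gaussian formulas of Ref. [6] cannot replace it in general, because non-Gaussian inputs can give positive coherent information where thermal inputs give none [24].

## VII. Conclusion

We have extended the bosonic trade-off theorem from vanishing error to every error $\varepsilon<1$. Under a mean photon-number constraint, tolerating error $\varepsilon$ is worth exactly a factor $1/(1-\varepsilon)$ in photon number, for every combination of resources in either dynamic region. Under a cap on the photon number, it brings no gain in asymptotic rate, and the fidelity outside the region decays exponentially with a universal constant.

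Several questions remain. We have not tried to optimize the constant in Corollary 7, and the exact exponent on the curved part of the boundary is open. Theorem 6 bounds the excess rate at fixed fidelity under a cap by $O(n^{-1/2})$, but it does not identify the coefficient. Finally, our proof treats forward protocols only, and it would be useful to know whether (3) survives when Bob may send classical feedback.
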